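\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Metastatistical extreme value estimation beyond the record: \\ Minimax rates and the extrapolation horizon \\ for Pareto-type and Weibull blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

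\begin{document}

\maketitle

\begin{abstract}
We determine how far a metastatistical extreme value distribution can be extrapolated. The data are $m$ independent blocks of $n$ observations, with $m\to\infty$ at most polynomially in $n$. Each block draws its own base distribution from an unknown law. We estimate, in relative error, the exceedance probability of a level with return period between $m$ and $T$, assuming that the blockwise exceedance probabilities have a bounded coefficient of variation.

For Pareto-type base distributions with known second order exponent $\beta$, let $\nu=\beta/(2\beta+1)$. The minimax error is of order $m^{-1/2}+\log(nT)(mn)^{-\nu}$ until $\log T$ comes within a logarithmic factor of $n^\nu$. The second term is the rate for $mn$ identically distributed observations, although every block may have its own extreme value index. Shortly afterwards all estimators fail: consistent estimation is possible if and only if $\log T=o(n^{\nu}(\log m)^{2-\nu})$. For Weibull base distributions with varying shape and scale, the condition is $\log T=o(n^{1/2}(\log m)^{3/2}/\log n)$.
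\end{abstract}

\tableofcontents

\section{Introduction}

Flood defences, insurance reserves and safety-critical components are designed for events whose return period is much longer than the available record. The value of a method in extreme value statistics therefore depends on how accurately, and how far, it can extrapolate.

The two classical approaches are the block maxima method and the peaks over threshold (POT) method~\cite{haan}. For $N$ independent and identically distributed (i.i.d.) observations, the limits of extrapolation are well understood. Suppose that the tail is of Pareto type with second order exponent $\beta$. The best possible rate for the extreme value index is then $N^{-\nu}$ with $\nu=\beta/(2\beta+1)$~\cite{hallwelsh,drees,carpentier}. The POT estimate of a remote tail probability inherits this rate, multiplied by the logarithmic distance of extrapolation~\cite{haan,hallweissman}. It remains consistent for return periods $T$ with $\log T=o(N^\nu)$.

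Environmental data are rarely identically distributed from one year to the next. The metastatistical extreme value (MEV) distribution of Marani and Ignaccolo~\cite{marani2015,marani2019} accounts for this. Each block, for example a year, draws its own base distribution $F_i$ from a law $\Pi$ and then produces $n$ observations from $F_i$. The maximum of a new block has the cumulative distribution function (CDF)
\begin{equation}\label{eq:mev}
F_{\mathrm{MEV}}(y)=\int F^n(y)\,\Pi(\dd F),
\end{equation}
which a record of $m$ blocks approximates by $\frac1m\sum_{i=1}^m F_i^n(y)$. In hydrology one usually fits a Weibull distribution to each block and inserts the fits into this average.

Sandbichler and Hell~\cite{sh1} proposed a non-parametric version, the data driven extreme value distribution (DDEVD), in which the fits are kernel estimates. They study its bandwidth for a common base distribution with extreme value index $\gamma$ and arrive at the stability condition $m<Cn^{1+\gamma/2}$. In~\cite{sh2} this condition is presented as the boundary of reliable extrapolation. More generally, the metastatistical approach is reported to work best when the return period is long compared with the record~\cite{zorzetto}, while other authors question its bias and its usefulness~\cite{serinaldi,schmith}. Behind this discussion lies a question that concerns all estimators at once. When the blocks really differ, how accurately can the tail of~\eqref{eq:mev} be estimated, and up to which return period?

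The theory of heterogeneous extremes has so far relied on something that the blocks share. Chen, Li and Zhou~\cite{chen} and Daouia, Padoan and Stupfler~\cite{daouia}, whose work is closest to ours, show that combining blockwise estimators can match the pooled sample when the extreme value index is common to all blocks. Other results assume proportional tails~\cite{einmahl2016}, an index that changes smoothly in time~\cite{haanzhou}, or a regularly varying average distribution~\cite{einmahlhe}. In the MEV model every block brings new tail parameters, as in the incidental parameter problem of Neyman and Scott~\cite{neyman}. The bias from inserting a noisy estimate into a nonlinear formula then does not average out. We are not aware of minimax results for this situation.

In this paper we answer the question for Pareto-type and for Weibull base distributions. We assume that $m$ is at most polynomial in $n$, and we impose a second moment bound on the variation of the risk between blocks. When this bound is fixed, the answer for Pareto-type blocks has two parts. Until $\log T$ is close to $n^\nu$, heterogeneity costs only the unavoidable error $m^{-1/2}$ of having seen $m$ blocks, and the rate of the pooled i.i.d.\ sample is otherwise attained. Then, while $\log T$ grows by just a power of $\log m$, the error rises from a negative power of $m$ to a constant. The resulting \emph{extrapolation horizon} is
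\[
\log T\asymp n^{\nu}(\log m)^{2-\nu},\qquad\text{against}\qquad \log T\asymp n^\nu m^\nu\quad\text{for identical blocks.}
\]
A longer record thus improves the accuracy polynomially, but moves the horizon only logarithmically. The Weibull model has a horizon of the same kind, so the phenomenon is not caused by the non-parametric setting.

The rest of this section sets up the problem. Section~\ref{sec:main} states the results and describes the estimators, Section~\ref{sec:transforms} carries them to other scales, and Section~\ref{sec:conclusion} lists what remains open. The upper and lower bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Problem Statement}

Let $F_1,\dots,F_m$ be i.i.d.\ random CDFs with unknown law $\Pi$. Given these, we observe independent variables $X_{ij}\sim F_i$ for $j=1,\dots,n$. We write $\bar F=1-F$. For a given level $y>0$ we put
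\[
q(F)=1-F^n(y),\qquad p=\int q(F)\,\Pi(\dd F)=1-F_{\mathrm{MEV}}(y).
\]
The return period of $y$ is $1/p$, and our goal is to estimate $p$.

\begin{definition}[Base Distributions]
For $\beta,L>0$, the \emph{Hall class} $\Hcal=\Hcal(\beta,L)$ consists of all CDFs $F$ on $(0,\infty)$ for which there are $\gamma,\sigma>0$ such that
\begin{equation}\label{eq:hall}
|\bar F(x)-P_F(x)|\le L\,P_F(x)^{1+\beta}\quad\text{for }x\ge\sigma,\qquad\text{where }P_F(x)=(x/\sigma)^{-1/\gamma}.
\end{equation}
The \emph{Weibull class} $\Wcal$ consists of all CDFs with $\bar F(x)=\exp(-(x/\sigma)^{\varsigma})$ for some $\sigma,\varsigma>0$.
\end{definition}

Condition~\eqref{eq:hall} is the scale invariant form of the usual second order condition~\cite{hallwelsh}. The index $\gamma$, the scale $\sigma$ and the remainder may all differ between blocks, and no density is required.

Some restriction on $\Pi$ is necessary. A type of block that has probability $1/(3m)$ and nearly always exceeds $y$ contributes about $1/(3m)$ to $p$, yet it is missing from the record with probability at least $2/3$. We exclude such cases by a second moment bound.

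\begin{definition}[Minimax Relative Error]
For a class $\Fcal$ of base distributions and numbers $T$ and $V$, a law $\Pi$ on $\Fcal$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\frac1T\le p\le\frac1m\qquad\text{and}\qquad\int q(F)^2\,\Pi(\dd F)\le V^2p^2.
\end{equation}
The \emph{minimax relative error} $\Rcal(\Fcal)$ is the infimum of all $\epsilon>0$ for which some estimator $\hat p$ satisfies
\[
\Prob_\Pi\big(|\hat p/p-1|>\epsilon\big)\le\tfrac14\qquad\text{for every admissible }\Pi.
\]
We say that \emph{consistent estimation is possible} if $\Rcal(\Fcal)\to0$.
\end{definition}

Clearly $\Rcal\le1$, and $\Rcal$ is non-decreasing in $T$. By scale invariance it does not depend on $y$. Our proofs also work with any fixed smaller positive number in place of $\frac14$.

We call $M=m/V^2$ the \emph{effective number of blocks}. By Chebyshev's inequality,
\begin{equation}\label{eq:oracle}
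1-\frac1m\sum_{i=1}^mF_i^n(y)=p\,\big(1+\Ocal_\Prob(M^{-1/2})\big).
\end{equation}
So the moment bound is the condition that justifies the usual replacement of~\eqref{eq:mev} by an average over the record. We allow $V$ to grow, because this happens in natural examples. For Pareto blocks with a common scale and $1/\gamma$ uniform on an interval, for instance, the smallest possible $V^2$ grows like $\log y$.

\section{Minimax rates and the extrapolation horizon}\label{sec:main}

We fix $\beta,L>0$ and an arbitrarily large $A\ge2$. Throughout the paper we assume
\begin{equation}\label{eq:standing}
m\le n^A,\qquad V\ge2,\qquad M\ge m^{1/A},\qquad T\ge3m,\qquad m\ge m_0.
\end{equation}
The number $m_0$ and the positive constants $c,C$ depend only on $\beta$, $L$ and $A$, and the constants may change from line to line. We abbreviate
\[
\nu=\frac{\beta}{2\beta+1},\qquad \ell=\log m,\qquad \tau=\log(nT).
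\]

\begin{theorem}[Pareto-Type Blocks]\label{thm:hall}
Assume~\eqref{eq:standing} and put
\[
\omega=\tau\,(\ell/n)^{\nu},\qquad r_0=M^{-1/2}+\tau\,(Mn)^{-\nu}.
\]
\begin{enumerate}
\item[(a)] If $\omega\le\ell$, then
\[
c\,r_0\le\Rcal(\Hcal)\le C\,(1+\omega\ell^{3/2})\,\ee^{C\sqrt{\omega\ell}}\,r_0.
\]
In particular $\Rcal(\Hcal)\asymp r_0$ if $\omega\le\ell^{-3/2}$, and $\Rcal(\Hcal)=m^{o(1)}r_0$ if $\omega=o(\ell)$.
\item[(b)] If $\omega\ge\ell$, then
\[
c\min\big\{1,\,V^2\ee^{-C\ell^2/\omega}\big\}\le\Rcal(\Hcal)\le CV^2\ee^{-c\ell^2/\omega}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

Each term of $r_0$ belongs to an easier problem. The first is the error~\eqref{eq:oracle} that would remain if $F_1,\dots,F_m$ were known. The second is the POT rate for $Mn$ observations from a single distribution. The parameter $\omega$ measures how precisely the values $\log q(F_i)$ can be located for all relevant blocks simultaneously.

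The next theorem treats the parametric model of~\cite{marani2015}.

\begin{theorem}[Weibull Blocks]\label{thm:weibull}
Assume~\eqref{eq:standing} and put $\omega=\tau\log\tau\,\sqrt{\ell/n}$.
\begin{enumerate}
\item[(a)] If $\omega\le\ell$, then $cM^{-1/2}\le\Rcal(\Wcal)\le C\ee^{C\omega}M^{-1/2}$.
\item[(b)] If $\omega\ge\ell$, then $c\min\{1,V^2\ee^{-C\ell^2/\omega}\}\le\Rcal(\Wcal)\le CV^2\ee^{-c\ell^2/\omega}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\subsection{Construction of the Estimator}\label{subsec:construction}

The estimator behind Theorem~\ref{thm:hall}(a) is, like the MEV and DDEVD estimators, an average of blockwise statistics. Each statistic uses about $\log m$ thresholds together. We write $[w^j]f$ for the $j$-th coefficient of a power series $f$.

\begin{enumerate}
\item \textbf{Pilot:} Let $\alpha=(\ell/n)^{1/(2\beta+1)}$. From one half of the block, compute the empirical quantiles $u_0$ and $u_1$ with exceedance probabilities $\alpha$ and $\alpha/\ee$. Put $u_j=u_0(u_1/u_0)^j$ and define $t$ by $u_t=y$.
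\item \textbf{Generating function:} Consider
\[
G(w)=\frac1\alpha\sum_{j\ge0}\bar F(u_j)(\ee w)^j,\qquad B(w)=1-w-\frac1{G(w)}.
\]
The Pareto part of $F$ appears as a pole of $G$ near $w=1$. Computing the residue gives the exact identity
\[
nP_F(y)=n\alpha\,\ee^{-t}\sum_{k\ge0}\sum_{j\ge0}\binom{t-j+k}{k}\,[w^j]B^k,
\]
valid whenever the pilot is accurate. The term $k=0$ is an ordinary plug-in estimate.
\item \textbf{Correction:} Truncate both sums at multiples of $\log m$. Estimate the remaining terms, with negligible bias, from exceedance counts in the other half of the block.
\item \textbf{Aggregation:} Average over the blocks.
\end{enumerate}

The index $j$ is the \emph{total} height of the thresholds that occur in a product. Whatever the degree $k$, a term of total height $j$ has size about $\ee^{-\beta j}$ and noise about $\ee^{j/2}$. The nonlinear terms therefore have the same balance of bias and variance as the linear one, and this is why the i.i.d.\ rate survives.

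For part (b) we apply the same construction to a slowly growing Laguerre approximation of the exponential function. The lower bound in (b) uses two laws $\Pi$ that share about $\log m$ moments.

Several ingredients are borrowed from functional estimation. Higher order corrections of a pilot estimate are developed by Robins et al.~\cite{robins}, and Taylor expansions with independent subsamples by Koltchinskii and Li~\cite{koltchinskii}. The pairing of polynomial approximation with moment matching is due to Lepski, Nemirovski and Spokoiny~\cite{lepski}; see also Cai and Low~\cite{cailow}. Our use of Chebyshev polynomials follows Wu and Yang~\cite{wuyang}, and complex analytic bounds for functionals of mixing laws appear in Polyanskiy and Wu~\cite{polyanskiy}.

\subsection{Location of the Horizon}

\begin{corollary}[Extrapolation Horizon]\label{cor:horizon}
Let $m\to\infty$ under~\eqref{eq:standing}. If $V$ is fixed, then consistent estimation is possible if and only if
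\[
\log T=o\big(n^\nu(\log m)^{2-\nu}\big)\quad\text{for }\Hcal,\qquad
\log T=o\Big(\frac{n^{1/2}(\log m)^{3/2}}{\log n}\Big)\quad\text{for }\Wcal.
\]
If $V\to\infty$, then for either class it is possible when $\omega\le c\ell^2/\log V$ and impossible when $\omega\ge C\ell^2/\log V$.
\end{corollary}
\begin{proof}
Part (b) of the theorems and monotonicity in $T$ give, for every $\omega$,
\begin{equation}\label{eq:monotone}
\Rcal\le CV^2\exp\big(-c\ell^2/\max\{\omega,\ell\}\big).
\end{equation}
For fixed $V$, this and the lower bound in (b) show that $\Rcal\to0$ if and only if $\omega=o(\ell^2)$. Solving for $T$ gives the stated conditions.

Let $V\to\infty$. There is a constant $c'\in(0,1)$ such that part (a) gives $\Rcal\to0$ for $\omega\le c'\ell$. If $\omega>c'\ell$, then $\max\{\omega,\ell\}\le\omega/c'$. In that case~\eqref{eq:monotone} gives $\Rcal\le C/V$ whenever $\omega$ is at most a small multiple of $\ell^2/\log V$. The last claim follows from the lower bound in (b), because $\log V\le\ell$.
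\end{proof}

By~\eqref{eq:oracle}, the same horizon applies when the target is the tail of the finite average $\frac1m\sum_iF_i^n$. On a polynomial scale the breakdown is a jump.

\begin{corollary}[Discontinuity of the Rate]\label{cor:jump}
Fix $V\ge2$ and $a,z>0$. Let $m=\lfloor n^a\rfloor$ and $\log T=n^z$. As $n\to\infty$,
\[
\Rcal(\Hcal)\ \begin{cases}
\ \asymp n^{-\min\{a/2,\ (1+a)\nu-z\}}&\text{if }z<\nu,\\
\ =n^{-a\nu+o(1)}&\text{if }z=\nu,\\
\ \asymp1&\text{if }z>\nu.
\end{cases}
\]
\end{corollary}
\begin{proof}
Here $\omega\sim n^{z-\nu}\ell^\nu$. In the three cases we eventually have $\omega\le\ell^{-3/2}$, $\omega=o(\ell)$ and $\omega\ge\ell^2$, respectively. Now apply Theorem~\ref{thm:hall}.
\end{proof}

\begin{remark}
The lower bounds hold for every estimator, including the DDEVD with any bandwidths and any transformation. A condition on $m$, $n$ and $\gamma$ alone therefore cannot guarantee reliable extrapolation, because the return period must enter. Conversely, our upper bounds hold for every polynomial growth of $m$ and do not depend on $\gamma$. In our setting the estimation problem itself imposes no constraint of the form $m<Cn^{1+\gamma/2}$. That condition concerns the bandwidth optimization of~\cite{sh1}, which we do not analyse.
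\end{remark}

\section{Data transformations}\label{sec:transforms}

Let $g$ be a known increasing bijection from an interval containing the data onto $(0,\infty)$. Replacing $X_{ij}$ by $g(X_{ij})$ and $y$ by $g(y)$ changes neither $q$ nor $p$, and it loses no information. Theorem~\ref{thm:hall} and its corollaries therefore hold unchanged for the class of base distributions whose image under $g$ lies in $\Hcal$.

The choice $g(x)=\ee^x$ covers exponential-type tails whose location and scale vary between blocks. These have extreme value index zero. The choice $g(x)=1/(x^*-x)$ covers power tails at a known common endpoint $x^*$, with negative and varying extreme value indices.

\section{Conclusion}\label{sec:conclusion}

For Pareto-type and Weibull blocks, under~\eqref{eq:admissible} and~\eqref{eq:standing}, we have found the order of $\log T$ at which metastatistical extrapolation becomes impossible. For Pareto-type blocks and fixed $V$, the average risk can be estimated up to $\log T\asymp n^\nu(\log m)^{2-\nu}$. This lies beyond the range $n^\nu$ of a single block, but far short of the range $(mn)^\nu$ of identical blocks. Up to logarithmic factors from this horizon, the error is that of the pooled i.i.d.\ sample plus the sampling error of the blocks.

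\subsection{Open problems and future work}

\paragraph{The transition window.}
For $\ell^{-3/2}\le\omega\le\ell$, the two bounds in Theorem~\ref{thm:hall}(a) differ by the displayed factor. In part (b) we do not determine the constant in the exponent.

\paragraph{Adaptation and practice.}
The estimators are tuned with the parameters of the class, in particular with $\beta$. Their constants are not optimized, and we make no claim about their performance at practical sample sizes.

\paragraph{More general blocks.}
We have not treated unequal block sizes, dependence within blocks, unknown finite endpoints, or $m$ growing faster than every power of $n$.

\appendix

\section{Proof of the upper bounds in Theorems~\ref{thm:hall} and~\ref{thm:weibull}}\label{app:upper}

We first reduce the problem to estimating entire functions of the logarithmic risk of one block. We then construct such estimators for both classes. By~\eqref{eq:standing}, $n$ and $M$ are large whenever $m$ is large.

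\subsection{An approximation of the exponential function}

\begin{lemma}\label{lem:laguerre}
For every integer $d\ge1$ and every $0<\lambda\le\frac13$ there is an entire function $h$, real on $\R$, such that for all $x\in\R$
\begin{align}
|h(x)-\ee^x|&\le2\ee^{-\lambda d}(1+\ee^{2x}),\label{eq:happrox}\\
\sup_{|\zeta-x|\le d/\lambda}|h(\zeta)|&\le2\ee^{4d}\max\{\ee^{\lambda x/3},\ee^{3\lambda x}\}.\label{eq:hgrowth}
\end{align}
\end{lemma}
\begin{proof}
We use three classical facts about the Laguerre polynomials $\mathsf L_j$~\cite[Sections 5.1 and 7.21]{szego}. For $z\ge0$ we have $|\mathsf L_j(z)|\le\ee^{z/2}$ and $\mathsf L_j(-z)\ge0$. For complex $z$ and $|r|<1$ we have $\sum_j\mathsf L_j(z)r^j=(1-r)^{-1}\ee^{-zr/(1-r)}$.

Put $\Psi_j(\zeta)=\ee^{\lambda\zeta}\mathsf L_j(-2\lambda\zeta)$. Then $|\Psi_j|\le1$ on $(-\infty,0]$ and $\Psi_j\ge0$ on $[0,\infty)$. Moreover
\begin{equation}\label{eq:laggen}
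\sum_{j\ge0}\Psi_j(\zeta)r^j=\frac{\ee^{v(r)\zeta}}{1-r},\qquad v(r)=\lambda\frac{1+r}{1-r}.
\end{equation}
For $k=1,2$, the number $r_k=(k-\lambda)/(k+\lambda)$ satisfies $v(r_k)=k$. We also have $r_1\le r_1/r_2\le\ee^{-\lambda}$ and $1-r_1\le2(1-r_2)$. Define
\[
h=(1-r_1)\sum_{j<d}r_1^j\Psi_j.
\]
For $x\le0$ we get $|h(x)-\ee^x|\le r_1^d$. For $x\ge0$, positivity gives
\[
0\le\ee^x-h(x)\le(1-r_1)(r_1/r_2)^d\sum_{j\ge0}r_2^j\Psi_j(x)\le2\ee^{-\lambda d}\ee^{2x}.
\]
This proves~\eqref{eq:happrox}.

On $|r|=\frac12$ we have $\operatorname{Re}v(r)\ge\lambda/3$ and $|v(r)|\le3\lambda$. Cauchy's estimate in~\eqref{eq:laggen} therefore gives $|\Psi_j(\zeta)|\le2^{j+1}\ee^{3d}\max\{\ee^{\lambda x/3},\ee^{3\lambda x}\}$ for $|\zeta-x|\le d/\lambda$. Summing over $j<d$ proves~\eqref{eq:hgrowth}.
\end{proof}

\subsection{Reduction to a single block}

We call $F$ \emph{regular} if $q=q(F)\le\frac12$. In that case
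\begin{equation}\label{eq:qlinear}
q\le n\bar F(y)\le-\log(1-q)\le q+q^2,
\end{equation}
and in particular $\bar F(y)\le1/n$. Put $\tilde q=nP_F(y)$ for the Hall class and $\tilde q=n\bar F(y)$ for the Weibull class.

For $F\in\Hcal$, let $x_F$ solve $P_F(x_F)=\min\{1,(2L)^{-1/\beta}\}$. Then $\bar F\ge P_F/2$ on $[x_F,\infty)$, and $\bar F(x_F)>1/n$. A regular $F$ thus has $y>x_F$ and $P_F(y)\le2\bar F(y)$. With~\eqref{eq:hall} and~\eqref{eq:qlinear} we obtain, for regular $F$,
\begin{equation}\label{eq:qtilde}
\tilde q\le3q,\qquad|\tilde q-q|\le C(q^2+n^{-\beta}q^{1+\beta}).
\end{equation}
We set $\epsilon_0=M^{-1}+(Mn)^{-\beta}$. For the Weibull class, the terms containing $\beta$ are omitted from~\eqref{eq:qtilde} and from $\epsilon_0$.

The first $n_1=\lfloor n/2\rfloor$ observations of a block are called its \emph{pilot}.

\begin{definition}[Local Scheme]\label{def:scheme}
A \emph{local scheme} with parameters $(\Omega,b,s)$ decides from the pilot whether a block is kept. To every entire function $\phi$ that is real on $\R$, it assigns a real statistic $\hat\phi$ of the block, with $\hat\phi=0$ if the block is not kept. For every regular $F$ in the class there must be a set of \emph{good} pilots, of probability at least $1-m^{-2}$, on which the following holds.
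\begin{enumerate}
\item If the block is not kept, then $\tilde q\le T^{-2}$.
\item If it is kept, then $\tilde q=\kappa\ee^\vartheta$ for some $\kappa\in[\frac12,2]$ and $\vartheta\in\R$ determined by $F$ and the pilot. With $\|\phi\|=\sup_{|\zeta-\vartheta|\le\Omega}|\phi(\zeta)|$,
\[
\big|\E[\hat\phi\mid F,\text{pilot}]-\kappa\phi(\vartheta)\big|\le b\|\phi\|,\qquad
\E[\hat\phi^2\mid F,\text{pilot}]^{1/2}\le s\|\phi\|.
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:aggregate}
Suppose that a local scheme exists, and let $\Xi=b+sM^{-1/2}$.
\begin{enumerate}
\item[(i)] We have $\Rcal\le C(\epsilon_0+\ee^\Omega\,\Xi)$.
\item[(ii)] If $\ell\le\Omega\le\ell^3$ and $\Xi\le m^{-a_0}$ for some $a_0>0$, then $\Rcal\le CV^2\ee^{-c\ell^2/\Omega}$. Here $c$, $C$ and $m_0$ also depend on $a_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ be the indicator that a block is regular, has a good pilot and is kept. Put $\tilde p=\E[I\tilde q]$. By~\eqref{eq:admissible} we have $\E q^2\le p/M$. The difference $\tilde p-p$ has four sources.
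\begin{itemize}
\item Irregular blocks contribute at most $2\E q^2\le2p/M$.
\item The error in~\eqref{eq:qtilde} contributes at most $C\epsilon_0p$. Indeed, $\E q^{1+\beta}\le p^{1-\beta}(\E q^2)^\beta$ for $\beta\le1$, and $\E q^{1+\beta}\le\E q^2$ for $\beta>1$.
\item Bad pilots contribute at most $3m^{-2}p$.
\item The other blocks that are not kept contribute at most $T^{-2}\le p/m$.
\end{itemize}
Since $I\ee^\vartheta\le6q$, we obtain
\begin{equation}\label{eq:moments}
|\tilde p/p-1|\le C\epsilon_0,\qquad\E[I\ee^\vartheta]\le6p,\qquad\E[I\ee^{2\vartheta}]\le36V^2p^2.
\end{equation}
The probability that some block is irregular or has a bad pilot is at most $4mV^2p^2+1/m\le5/M$. Outside this event, the observable average $\frac1m\sum_i\hat\phi_i$ equals $\frac1m\sum_iI_i\hat\phi_i$ for all $\phi$. It therefore suffices to study the second average, whose terms are i.i.d.

(i) Take $\phi=\exp$, so that $\kappa\phi(\vartheta)=\tilde q$ and $\|\phi\|=\ee^{\vartheta+\Omega}$. By~\eqref{eq:moments}, the mean of the average is within $6b\ee^\Omega p$ of $\tilde p$, and its standard deviation is at most $6s\ee^\Omega pM^{-1/2}$. Chebyshev's inequality gives the claim.

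(ii) Let $d=\lceil\ell\min\{\frac14,\frac{a_0}{10}\}\rceil$ and $\lambda=d/\Omega\le\frac13$, and take $h$ from Lemma~\ref{lem:laguerre}. The order of magnitude of $p$ is unknown, so we search for it. For $a=0,1,2,\dots$ put
\[
\phi_a=h(\cdot+a),\qquad H_a=\frac1m\sum_{i=1}^m\hat\phi_{a,i},\qquad p_a=\ee^ap.
\]
Let $\hat a$ be the first $a$ with $H_a\ge1$, and set $\hat p=\ee^{-\hat a}H_{\hat a}$. If there is no such $a$, set $\hat p=0$.

Let $a^*$ be the first $a$ with $p_a\ge2$, so that $p_{a^*}<2\ee$. By Jensen's inequality and~\eqref{eq:moments}, $\E[I\ee^{u(\vartheta+a)}]\le(6Vp_a)^u$ for $0<u\le2$. Hence~\eqref{eq:hgrowth} gives $\E[I\|\phi_a\|^2]\le C\ee^{8d}V^2p_a^{2\lambda/3}$ for $a\le a^*$. Summing the geometric series and using $1/\lambda\le\ell^3$, we get
\begin{equation}\label{eq:sumnorms}
\sum_{a\le a^*}\E[I\|\phi_a\|^2]\le C\ee^{8d}V^2/\lambda\le C\ee^{10d}V^2.
\end{equation}
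By~\eqref{eq:happrox}, \eqref{eq:moments} and~\eqref{eq:sumnorms}, every $a\le a^*$ satisfies
\[
\big|\E[I\hat\phi_a]-p_a\big|\le C\big(\epsilon_0+V^2\ee^{-\lambda d}+b\,\ee^{5d}V\big).
\]
By~\eqref{eq:sumnorms}, the variances of the averages $\frac1m\sum_iI_i\hat\phi_{a,i}$ with $a\le a^*$ sum to at most $Cs^2\ee^{10d}V^2/m$. Chebyshev's inequality and a union bound now show that, with probability at least $\frac34$,
\[
\max_{a\le a^*}|H_a-p_a|\le\epsilon:=C\big(\epsilon_0+V^2\ee^{-d^2/\Omega}+V\ee^{5d}\,\Xi\big).
\]
If $\epsilon\le\frac12$, then on this event $\hat a\le a^*$ and $p_{\hat a}\ge\frac12$, so that $|\hat p/p-1|\le2\epsilon$. If $\epsilon>\frac12$, then $\Rcal\le2\epsilon$ holds trivially. Finally, $\epsilon_0+\ee^{5d}\,\Xi\le Cm^{-c}$ and $\ell^2/\Omega\le\ell$, which gives $\epsilon\le CV^2\ee^{-c\ell^2/\Omega}$.
\end{proof}

\subsection{A local scheme for the Hall class}

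Put
\[
\alpha=(\ell/n)^{1/(2\beta+1)},\qquad\delta=(\ell/n)^\nu=\alpha^\beta=\sqrt{\ell/(n\alpha)}.
\]
Then $\omega=\tau\delta$, and~\eqref{eq:standing} gives $\delta\le m^{-\nu/(2A)}$.

\begin{lemma}\label{lem:hallscheme}
There are constants $C_1\ge1$ and $x_0\in(0,\frac12]$ with the following property. If $0<x\le x_0$ and $\eta:=C_1\delta/x\le x_0$, then $\Hcal$ has a local scheme with $\Omega=9C_1\omega/x$ and
\begin{equation}\label{eq:Xi}
\Xi\le C\ee^{C(x+\eta)\ell}\Big(M^{-1/2}+x\,(1+x\ell^{3/2})\,(M\ell)^{-\nu}\Big).
\end{equation}
\end{lemma}

The proof takes up the rest of this subsection. None of its constants depends on $x$ or $\eta$.

\subsubsection{The pilot}

For $j=0,1$, let $u_j$ be the $\lceil n_1\alpha\ee^{-j}\rceil$-th largest pilot observation. We call the pilot good if
\[
\big|\log\big(\ee^jP_F(u_j)/\alpha\big)\big|\le C_0\delta\qquad\text{for }j=0,1.
\]
Consider the two points at which $P_F$ equals $\alpha\ee^{-j\pm C_0\delta}$. By~\eqref{eq:hall}, the numbers of pilot observations above them are binomial with means $n_1\alpha\ee^{-j\pm C_0\delta}(1+\epsilon_\pm)$, where $|\epsilon_\pm|\le2L\delta$. For a large constant $C_0$, Chernoff's bound shows that $u_j$ lies between these points except with probability $2\exp(-cC_0^2n\alpha\delta^2)=2m^{-cC_0^2}$. Rounding is negligible because $n\alpha\delta\to\infty$. We fix $C_0$ so that the pilot is good with probability at least $1-m^{-2}$.

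The block is kept if $u_1>u_0$ and $t=\log(y/u_0)/\log(u_1/u_0)$ lies in $[0,3\tau]$. From now on we condition on a regular $F$ and a good pilot, so that $u_1>u_0$. Define
\[
u_j=u_0(u_1/u_0)^j\quad(j\in\R),\qquad\kappa=\frac{P_F(u_0)}\alpha,\qquad\rho=\frac{\ee\,P_F(u_1)}{P_F(u_0)}.
\]
Then $|\log\kappa|+|\log\rho|\le C\delta$ and $P_F(u_j)=\alpha\kappa\rho^j\ee^{-j}$. Since $y=u_t$, we have
\[
\tilde q=\kappa\ee^\vartheta,\qquad\vartheta=\log(n\alpha)-t+t\log\rho.
\]
From $\tilde q\le\frac32$ and $n\alpha\to\infty$ we see that $t>0$. If $t>3\tau$, then $\tilde q\le2n\alpha\ee^{-2\tau}\le T^{-2}$. This verifies the first requirement of Definition~\ref{def:scheme}. In what follows the block is kept.

\subsubsection{The generating function}

For power series we write $f\preceq g$ if $|[w^j]f|\le[w^j]g$ for all $j$. This relation is preserved by sums and products. Let $\Gamma_\xi=(1-\xi w)^{-1}$. For $0\le z<1$ we have
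\begin{equation}\label{eq:majorant}
\sum_{k\ge1}(z\Gamma_\xi)^k=\frac{z}{1-z}\,\Gamma_{\xi/(1-z)}.
\end{equation}

Put $g_j=\ee^j\bar F(u_j)/\alpha$ and $G=\sum_{j\ge0}g_jw^j$. Condition~\eqref{eq:hall} gives $|g_j-\kappa\rho^j|\le L\delta(\kappa\rho^j)^{1+\beta}\ee^{-\beta j}$. Hence
\begin{equation}\label{eq:pole}
G=\frac{\kappa}{1-\rho w}+U,\qquad U\preceq C\delta\,\Gamma_{\exp(-\beta+C\delta)}.
\end{equation}
The series $Q=(1-\rho w)U/\kappa$ has a majorant of the same form. By~\eqref{eq:majorant}, so does $(1+Q)^{-1}-1$. Since $1/G=\kappa^{-1}(1-\rho w)(1+Q)^{-1}$, it follows that
\begin{equation}\label{eq:Bmajorant}
B:=1-w-1/G\preceq C\delta\,\Gamma_\xi,\qquad\xi=\exp(-\beta+C\delta).
\end{equation}
In particular, $U$ and $B$ are analytic and of size $\Ocal(\delta)$ on $|w|\le\ee^{\beta/2}$. On this disc,~\eqref{eq:pole} continues $G$ to the meromorphic function $1/(1-w-B)$, whose only pole is $1/\rho$.

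\subsubsection{Estimating the series $B$}

We fix the truncation levels
\[
J=\Big\lceil\frac{\log(M\ell)}{2\beta+1}\Big\rceil,\qquad K=\lceil3\ell\rceil,\qquad D=\lceil8A/\nu\rceil.
\]
Then $c\ell\le J\le2\ell$, and
\begin{equation}\label{eq:J}
\ee^{-\beta J}\asymp(M\ell)^{-\nu},\qquad\ee^{J/2}\asymp(M\ell)^{1/2-\nu}.
\end{equation}
The series $Y=(1-w)G-1$ has the coefficients $Y_0=g_0-1$ and $Y_j=g_j-g_{j-1}$ for $j\ge1$. For $j\le J$ we have $g_j\le2$ and $|Y_j|\le C\delta$. Since $B=(1-w)Y/(1+Y)$, we approximate $B$ by
\[
B_D:=(1-w)\sum_{i=1}^D(-1)^{i-1}Y^i=B\,\big(1-(-Y)^D\big).
\]
The seminorm $\|f\|_J=\sum_{j\le J}|[w^j]f|$ is submultiplicative. We have $\|B\|_J\le C\delta$ and $\|Y\|_J^D\le\delta^{D/2}\le m^{-2}$. For all $k\ge1$ this gives
\begin{equation}\label{eq:BD}
\|B_D^k-B^k\|_J\le\|B\|_J^k\big((1+m^{-2})^k-1\big)\le(2\|B\|_J)^km^{-2}.
\end{equation}

From the observations outside the pilot we form disjoint groups indexed by $(k,i)$, with $1\le k\le K$ and $1\le i\le D$. The groups with $k=1$ have size $\lfloor n/(4D)\rfloor$, and the others have size $\lfloor n/(4DK)\rfloor$. Replacing $\bar F$ by the empirical survival function of a group gives independent unbiased estimates $\hat Y^{(k,i)}$ of $Y$. Put
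\[
\hat B^{(k)}=(1-w)\sum_{i=1}^D(-1)^{i-1}\hat Y^{(k,1)}\cdots\hat Y^{(k,i)}.
\]
These series are independent and have mean $B_D$.

Write $\|\cdot\|_2$ for the conditional $L^2$ norm, and let $j\le J$. In a group of size $N$, the estimate of $g_j$ has variance at most $\ee^jg_j/(\alpha N)$. Since $1/(n\alpha)=\delta^2/\ell$, the $j$-th coefficient of $\hat Y^{(k,i)}$ has norm at most $C\delta\ee^{j/2}$. For $k=1$ the norm is at most $C\delta(1+\ell^{-1/2}\ee^{j/2})$.

For independent random series $f$ and $g$, Minkowski's inequality gives
\begin{equation}\label{eq:product}
\|[w^j](fg)\|_2\le\sum_{i\le j}\|[w^i]f\|_2\,\|[w^{j-i}]g\|_2.
\end{equation}
A product of $i\ge2$ factors in $\hat B^{(k)}$ therefore has a $j$-th coefficient of norm at most $(C\delta)^i(J+1)^{i-1}\ee^{j/2}$, which is at most $\delta\ell^{-1/2}\ee^{j/2}$. Consequently, for $j\le J$,
\begin{equation}\label{eq:Bhat}
\|[w^j]\hat B^{(k)}\|_2\le C\delta\ee^{j/2},\qquad\|[w^j]\hat B^{(1)}\|_2\le C\delta\,(1+\ell^{-1/2}\ee^{j/2}).
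\end{equation}

\subsubsection{The residue identity}

Choose $C_1\ge1$ at least as large as the leading constants in~\eqref{eq:Bmajorant} and~\eqref{eq:Bhat}. We also require that $C_1\delta$ bounds $|\log\rho|$, $|1/\rho-1|$, $2\|B\|_J$ and $\sup_{|w|\le\ee^{\beta/2}}|B(w)|$. Let $x_0=\min\{\frac12,\frac\beta8\}$, and take $x$ and $\eta$ as in the lemma. Then $C_1\delta=x\eta$, and
\begin{equation}\label{eq:ratio}
\frac{\xi(1+\eta)}{1-x}\le\min\big\{\ee^{-\beta/2},\ \ee^{-\beta+C(x+\eta)}\big\}.
\end{equation}

The circle $|w-1|=\eta$ lies in $|w|\le\ee^{\beta/2}$ and encloses $1/\rho$. Given $\phi$, put
\[
\psi(w)=w^{-1}\phi\big(\log(n\alpha)-t-t\log w\big).
\]
On the circle, the argument of $\phi$ is within $t|\log w+\log\rho|\le9\tau\eta=\Omega$ of $\vartheta$. Hence $|\psi|\le2\|\phi\|$ there. By~\eqref{eq:pole}, the residue of $\psi G$ at $1/\rho$ is $-\kappa\phi(\vartheta)$. On the circle we also have $|B|\le\frac12|1-w|$, so that $G=\sum_{k\ge0}B^k(1-w)^{-k-1}$. The residue theorem yields
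\begin{equation}\label{eq:identity}
\kappa\phi(\vartheta)=c_{00}+\sum_{k\ge1}\sum_{j\ge0}c_{kj}\,[w^j]B^k,\qquad
c_{kj}=-\frac1{2\pi\ii}\oint_{|w-1|=\eta}\frac{\psi(w)\,w^j}{(1-w)^{k+1}}\,\dd w.
\end{equation}
The coefficients $c_{kj}$ are real and can be computed from the pilot. They satisfy
\begin{equation}\label{eq:ckj}
|c_{kj}|\le2\|\phi\|\,\eta^{-k}(1+\eta)^j.
\end{equation}
The double series converges absolutely by~\eqref{eq:majorant}, \eqref{eq:Bmajorant} and~\eqref{eq:ratio}. For $\phi=\exp$, it is the identity of Section~\ref{subsec:construction}. We define
\[
\hat\phi=c_{00}+\sum_{k=1}^K\sum_{j=0}^Jc_{kj}\,[w^j]\big(\hat B^{(1)}\cdots\hat B^{(k)}\big).
\]

\subsubsection{Bias and variance}

The conditional mean of $\hat\phi$ is obtained by replacing each product with $B_D^k$. It differs from~\eqref{eq:identity} in three ways, which we bound using~\eqref{eq:ckj}.
\begin{itemize}
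\item The terms with $j>J$ are missing. By~\eqref{eq:majorant} and~\eqref{eq:Bmajorant},
\[
\sum_{k\ge1}\eta^{-k}|[w^j]B^k|\le2x\big(\xi/(1-x)\big)^j.
\]
By~\eqref{eq:ratio}, these terms sum to at most $C\|\phi\|\,x\,\ee^{-\beta J+C(x+\eta)J}$.
\item The terms with $j\le J$ and $k>K$ are missing. They sum to at most
\[
2\|\phi\|\ee^{\eta J}\sum_{k>K}x^k\le C\|\phi\|\ee^{\eta J}m^{-2}.
\]
\item In the remaining terms, $B_D$ takes the place of $B$. By~\eqref{eq:BD}, this costs at most $C\|\phi\|\ee^{\eta J}m^{-2}$.
\end{itemize}
In view of~\eqref{eq:J}, we may take
\[
b=C\ee^{C(x+\eta)\ell}\big(x(M\ell)^{-\nu}+m^{-2}\big).
\]

We turn to the second moment. The constant term is at most $2\|\phi\|$ in absolute value. By~\eqref{eq:Bhat} and $J+1\le\ell^{-1/2}\ee^{J/2}$, the terms with $k=1$ have total norm at most $C\|\phi\|\,x\,\ell^{-1/2}\ee^{J/2+\eta J}$. For $k\ge2$ we combine~\eqref{eq:product} and~\eqref{eq:Bhat} with the following consequence of~\eqref{eq:majorant}:
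\[
[w^j]\sum_{k\ge2}(x\Gamma_{\sqrt\ee})^k\le2x^2(j+1)\,\ee^{j/2}(1-x)^{-j}.
\]
These terms thus have total norm at most $C\|\phi\|\,x^2\ell\,\ee^{J/2+C(x+\eta)J}$. By~\eqref{eq:J}, we may take
\[
s=C\ee^{C(x+\eta)\ell}\Big(1+x\,(1+x\ell^{3/2})\,M^{1/2}(M\ell)^{-\nu}\Big).
\]
This proves~\eqref{eq:Xi} and Lemma~\ref{lem:hallscheme}.\qed

\subsection{A local scheme for the Weibull class}

\begin{lemma}\label{lem:weibullscheme}
Let $\delta=\sqrt{\ell/n}$ and suppose that $\omega=\delta\tau\log\tau\le\ell^2$. Then $\Wcal$ has a local scheme with $\Omega=C_2\omega$ for a constant $C_2\ge1$, and with $\Xi\le CM^{-1/2}$.
\end{lemma}
\begin{proof}
For $j=0,1$, let $u_j$ be the $\lceil n_1\exp(-\ee^j)\rceil$-th largest pilot observation, and put $z_j^*=\bar F(u_j)-\exp(-\ee^j)$. We call the pilot good if $|z_0^*|,|z_1^*|\le C_0\delta$. By Hoeffding's inequality, this has probability at least $1-m^{-2}$ for a suitable $C_0$. The block is kept if $u_1>u_0$ and $t=\log(y/u_0)/\log(u_1/u_0)$ lies in $[0,\log(4\tau)]$.

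Condition on a regular $F$ and a good pilot. The functions $f_j(z)=\log(-\log(\exp(-\ee^j)+z))$ are analytic near $0$, with $f_j(z)=j+\Ocal(|z|)$. Since $\log(-\log\bar F(x))$ is affine in $\log x$, we have $\tilde q=\ee^\vartheta$ with
\[
\vartheta=\Theta(z_0^*,z_1^*),\qquad\Theta(z_0,z_1)=\log n-\exp\big((1-t)f_0(z_0)+tf_1(z_1)\big).
\]
We take $\kappa=1$. Regularity gives $\bar F(y)\le1/n$ and hence $t>0$. The assumption $\omega\le\ell^2$ implies $\log\tau\le C\log n$, so $\delta\log\tau\to0$. If $t>\log(4\tau)$, it follows that $\vartheta\le\log n-2\tau$, and so $\tilde q\le T^{-2}$.

Now let the block be kept. Split the observations outside the pilot into $2K$ groups of size $\lfloor n/(4K)\rfloor$, where $K=\lceil3\ell\rceil$. Empirical frequencies give independent unbiased estimates $\hat z_j^{(1)},\dots,\hat z_j^{(K)}$ of $z_j^*$ for $j=0,1$. Their $L^2$ norms are at most $\eta/2$, where $\eta$ is a sufficiently large constant multiple of $\delta$. In particular $|z_j^*|\le\eta/2$.

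For complex $|z_0|,|z_1|\le\eta$, the exponent in $\Theta$ equals $t+\Ocal(\delta\log\tau)$. Since $\ee^t\le4\tau$, this gives $|\Theta(z_0,z_1)-\vartheta|\le C_2\omega=\Omega$. The Taylor coefficients $c_{ij}$ of $\phi\circ\Theta$ at the origin can be computed from the pilot, and Cauchy's estimate gives $|c_{ij}|\le\|\phi\|\eta^{-i-j}$. Put
\[
\hat\phi=\sum_{i,j=0}^Kc_{ij}\,\hat z_0^{(1)}\cdots\hat z_0^{(i)}\,\hat z_1^{(1)}\cdots\hat z_1^{(j)}.
\]
The term with index $(i,j)$ is unbiased for the corresponding Taylor term and has norm at most $2^{-i-j}\|\phi\|$. Hence we may take $s=4$ and $b=C2^{-K}\le Cm^{-2}$.
\end{proof}

\subsection{Final Result}

\paragraph{Theorem~\ref{thm:hall}(a).}
Take $x=x_0\min\{\omega,\sqrt{\omega/\ell}\}$, which is at most $x_0$. Since $\tau\ge\ell$,
\[
\eta=\frac{C_1}{x_0}\max\Big\{\frac1\tau,\sqrt{\frac{\delta\ell}{\tau}}\Big\}\le\frac C\ell.
\]
So Lemma~\ref{lem:hallscheme} applies, with $\Omega+(x+\eta)\ell\le C(1+\sqrt{\omega\ell})$. We also have $x\le\omega$, $\omega(M\ell)^{-\nu}=\tau(Mn)^{-\nu}$ and $\epsilon_0\le r_0$. The upper bound follows from Lemma~\ref{lem:aggregate}(i).

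\paragraph{Theorem~\ref{thm:hall}(b).}
For $\omega>\ell^2$ the bound follows from $\Rcal\le1$. Let $\ell\le\omega\le\ell^2$. We take $x$ to be a constant, so that $\eta\ell\to0$. Since $M\ge m^{1/A}$, this constant can be chosen so small that the exponential factor in~\eqref{eq:Xi} is at most $M^{\nu/2}$. Then $\Xi\le m^{-\nu/(3A)}$. Moreover $\Omega=9C_1\omega/x$ lies in $[\ell,\ell^3]$, and Lemma~\ref{lem:aggregate}(ii) applies.

\paragraph{Theorem~\ref{thm:weibull}.}
The case $\omega>\ell^2$ is again trivial. Otherwise, parts (a) and (b) follow from Lemma~\ref{lem:weibullscheme} together with parts (i) and (ii) of Lemma~\ref{lem:aggregate}.\qed

\section{Proof of the lower bounds in Theorems~\ref{thm:hall} and~\ref{thm:weibull}}\label{app:lower}

We use Le Cam's two-point method~\cite[Chapter 2]{tsybakov}, applied to laws $\Pi$ that are built from a one-parameter family $(F_t)$ of base distributions.

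\subsection{The one-parameter families}

Write $S_t=\bar F_t(y)$ and $q_t=q(F_t)$. By scale invariance we may choose $y$, and we do so such that $q_0=V^2/T$. Then $q_0\le1/(3M)$, and~\eqref{eq:qlinear} gives $nT/(2V^2)\le1/S_0\le nT/V^2$. Since $V^2\le T^{1-1/A}$ and $T\ge3m$, we have
\begin{equation}\label{eq:S0}
\log(1/S_0)\asymp\tau,\qquad1/S_0\ge Mn.
\end{equation}

\paragraph{The Hall class.}
For $(Mn)^{-1/(2\beta+1)}\le\alpha<1$ and $t\ge0$, let
\[
\bar F_t(x)=\begin{cases}1/x,&1\le x\le1/\alpha,\\ \alpha(\alpha x)^{-1-t},&x>1/\alpha.\end{cases}
\]
Here $P_{F_t}(x)=\alpha(\alpha x)^{-1-t}$, with scale $\sigma\ge1$. For $\sigma\le x\le1/\alpha$ and $v=1/(\alpha x)$, we have
\[
\Big|\frac{\bar F_t(x)}{P_{F_t}(x)}-1\Big|=1-v^{-t}\le t\log v\le\frac{t\,v^\beta}\beta\le\frac{t}{\beta\alpha^\beta}P_{F_t}(x)^\beta.
\]
Hence $F_t\in\Hcal$ for $t\le L\beta\alpha^\beta$. Here $y=1/S_0$, and~\eqref{eq:S0} gives $y^{2\nu}\le\alpha y\le y$. Therefore
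\begin{equation}\label{eq:decay}
S_t\le S_0\ee^{-\lambda t}\qquad\text{with }\lambda=\log(\alpha y)\asymp\tau.
\end{equation}
Direct integration shows that the densities $f_t$ satisfy
\begin{equation}\label{eq:kernel}
\mathsf k(s,t):=\int\frac{f_sf_t}{f_0}\,\dd x=1+\frac{\alpha st}{1+s+t}.
\end{equation}

\paragraph{The Weibull class.}
Let $\bar F_t(x)=\exp(-x^{1+t})$ for $t\ge0$. Now $y=\log(1/S_0)\asymp\tau$, and $y^{1+t}\ge y+ty\log y$. Thus the inequality in~\eqref{eq:decay} holds with $\lambda=y\log y\asymp\tau\log\tau$.

\subsection{Reduction to two hypotheses}

Let $F_*$ be a member of the class with $q(F_*)\le1/T$, which exists by rescaling. We write $\langle\cdot\rangle$ for a unit point mass and identify $t$ with $F_t$. Let $\mu$ be a finitely supported non-negative measure on the permitted values of $t$, and assume that
\begin{equation}\label{eq:mu}
\int\dd\mu\le V^2/2,\qquad\int q_t\,\mu(\dd t)\le q_0.
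\end{equation}
Define $\Pi_\mu$ as $V^{-2}(\langle0\rangle+\mu)$ together with the remaining mass at $F_*$. Its exceedance probability $p$ lies in $[1/T,3/T]$, and $\int q^2\dd\Pi_\mu\le q_0p\le V^2p^2$. So $\Pi_\mu$ is admissible.

Let $\mu_+$ and $\mu_-$ be two such measures, with exceedance probabilities $p_\pm$. If $\epsilon<|p_+-p_-|/(p_++p_-)$, the two events $\{|\hat p/p_\pm-1|\le\epsilon\}$ are disjoint. Hence, whenever the two laws of the data have total variation distance less than $\frac12$,
\begin{equation}\label{eq:lecam}
\Rcal\ge\frac T6\,|p_+-p_-|=\frac1{6q_0}\Big|\int\big(q_t-q(F_*)\big)\,(\mu_+-\mu_-)(\dd t)\Big|.
\end{equation}
By Pinsker's inequality, it suffices that the Kullback--Leibler divergence for one block is at most $1/(4m)$.

\subsection{Proof of parts (a)}

First take $\mu_+=\frac14M^{-1/2}\langle0\rangle$ and $\mu_-=0$. The $\chi^2$ divergence between $\Pi_{\mu_+}$ and $\Pi_{\mu_-}$ is
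\[
\frac{V^{-4}}{16M\,V^{-2}(1-V^{-2})}\le\frac1{12m}.
\]
It bounds the Kullback--Leibler divergence for one block. Since $q(F_*)\le q_0/4$, we obtain from~\eqref{eq:lecam}, for both classes and every $\omega$,
\begin{equation}\label{eq:rootM}
\Rcal\ge cM^{-1/2}.
\end{equation}

For the Hall class, next take $\alpha=(Mn)^{-1/(2\beta+1)}$ and $t=\min\{\frac12,L\beta\}\,\alpha^\beta$. Let $\mu_+=\langle0\rangle$ and $\mu_-=\langle t\rangle$. By~\eqref{eq:kernel}, the $\chi^2$ divergence of $F_t$ from $F_0$ is at most $\alpha t^2$. By convexity, the Kullback--Leibler divergence for one block is at most $V^{-2}n\alpha t^2\le1/(4m)$. Moreover,
\[
q_0-q_t\ge n(1-S_0)^{n-1}(S_0-S_t)\ge\tfrac12q_0(1-\ee^{-\lambda t}).
\]
Here $\lambda t\asymp\tau(Mn)^{-\nu}=\omega(M\ell)^{-\nu}$, which is bounded for $\omega\le\ell$. So~\eqref{eq:lecam} gives $\Rcal\ge c\tau(Mn)^{-\nu}$. Together with~\eqref{eq:rootM}, this proves the lower bounds in part (a) of both theorems.

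\subsection{Moment matching}

From now on $d=\lceil\ell\rceil$. For the Hall class we take $\alpha=(\ell/n)^{1/(2\beta+1)}$ and $\delta=\alpha^\beta$. For the Weibull class we take $\delta=\sqrt{\ell/n}$. In both cases $\lambda\delta\asymp\omega$.

\begin{lemma}\label{lem:matching}
There is a constant $c_0>0$ such that $F_t$ belongs to the class for $0\le t\le c_0\delta$ and the following holds. Let $\chi$ be a finitely supported signed measure on $[0,c_0\delta]$ with $\int\dd|\chi|\le1$ that annihilates all polynomials of degree at most $d$. Then
\[
\Big\|\int f_t^{\otimes n}\,\chi(\dd t)\Big\|_{L^1}\le3m^{-2}.
\]
\end{lemma}
\begin{proof}
Suppose that $\mathsf k(s,t)=\int f_sf_t/f_0$ extends analytically to $|s|,|t|\le\delta$, with $|\mathsf k|^n\le m^C$ there. The Taylor coefficient of $s^it^j$ in $\mathsf k^n$ is then at most $m^C\delta^{-i-j}$ in absolute value. The terms with $i\le d$ or $j\le d$ vanish after integration against $\chi\otimes\chi$. By the Cauchy--Schwarz inequality,
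\begin{equation}\label{eq:chisq}
\Big\|\int f_t^{\otimes n}\,\chi(\dd t)\Big\|_{L^1}^2\le\iint\mathsf k(s,t)^n\,\chi(\dd s)\chi(\dd t)\le m^C\Big(\sum_{j>d}c_0^j\Big)^2\le m^{-4},
\end{equation}
provided that $c_0$ is small. For the Hall class,~\eqref{eq:kernel} gives $|\mathsf k|^n\le\exp(2n\alpha\delta^2)=m^2$. Taking also $c_0\le L\beta$ completes this case.

For the Weibull class we first condition every observation to lie below $x_n=(2A+1)\log n$. For $t\ge0$, this changes $f_t^{\otimes n}$ by at most $2n\ee^{-x_n}\le2m^{-2}$ in $L^1$. The conditioned densities are
\[
\tilde f_t(x)=\frac{(1+t)\,x^t\exp(-x^{1+t})}{1-\exp(-x_n^{1+t})},\qquad0<x\le x_n.
\]
For complex $|t|\le\delta$, we have $|x^t|\le x^{-1/10}$ on $(0,1]$ and $|x^t-1|\le\frac1{10}$ on $[1,x_n]$. Thus $\tilde f_t$ is analytic in $t$, and
\[
|\partial_t\tilde f_t(x)|\le C(1+|\log x|)(x^{-1/10}+x)\,\ee^{-9x/10}.
\]
The right-hand side is square integrable against $1/\tilde f_0(x)\le\ee^x$. The kernel of the conditioned family can be written as
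\[
1+\int\frac{(\tilde f_s-\tilde f_0)(\tilde f_t-\tilde f_0)}{\tilde f_0}\,\dd x,
\]
so it is analytic and bounded by $1+C\delta^2$. Its $n$-th power is bounded by $m^C$, and~\eqref{eq:chisq} applies to $\tilde f_t$. Adding the error from conditioning proves the claim.
\end{proof}

\subsection{Proof of parts (b)}

Put $W=c_0\lambda\delta$, so that $W\asymp\omega$. If $W<6d$, then $\omega\le C\ell$. In that case $V^2\ee^{-C\ell^2/\omega}\le1/M$, and the claim follows from~\eqref{eq:rootM}.

Assume now that $W\ge6d$, and put $\Delta=9d^2/W+4$. Then $\Delta\le W/2$. Let $v_0<\dots<v_d$ be the extremal points of the Chebyshev polynomial $\mathsf T_d$, mapped affinely to $[\Delta,W]$. Let $a_0,\dots,a_d$ be the Lagrange weights for which $f(0)=\sum_ja_jf(v_j)$ holds for all polynomials $f$ of degree at most $d$. The weights alternate in sign because $0<v_0$. Applying the formula to the rescaled $\mathsf T_d$ therefore gives
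\[
\Lambda:=\sum_{j=0}^d|a_j|=\mathsf T_d\Big(\frac{W+\Delta}{W-\Delta}\Big)\le\Big(\frac{\sqrt W+\sqrt\Delta}{\sqrt W-\sqrt\Delta}\Big)^d\le\ee^{3d\sqrt{\Delta/W}}\le\ee^{\Delta-2}.
\]
The last step uses $3d\sqrt{\Delta/W}\le\frac12(9d^2/W+\Delta)$.

The signed measure $\chi=\langle0\rangle-\sum_ja_j\langle v_j/\lambda\rangle$ is supported in $[0,c_0\delta]$ and annihilates all polynomials of degree at most $d$. Its positive and negative parts $\chi_\pm$ both have mass $(1+\Lambda)/2\le\Lambda$. By~\eqref{eq:qlinear} and~\eqref{eq:decay}, we have $q_t\le2q_0\ee^{-\lambda t}$. Hence
\begin{equation}\label{eq:nodes}
\sum_{j=0}^d|a_j|\,q_{v_j/\lambda}\le2\Lambda\ee^{-\Delta}q_0\le q_0/2.
\end{equation}

Let $\epsilon=\frac12\min\{1,V^2/\Lambda\}$ and $\mu_\pm=\epsilon\chi_\pm$. By the choice of $\epsilon$ and by~\eqref{eq:nodes}, both measures satisfy~\eqref{eq:mu}. Their masses are equal, so $\Pi_{\mu_+}-\Pi_{\mu_-}=V^{-2}\epsilon\chi$. This signed measure meets the assumptions of Lemma~\ref{lem:matching}. The two laws of all $m$ blocks are therefore at total variation distance at most $3/m<\frac12$. Finally,~\eqref{eq:nodes} gives $\int q_t\,\chi(\dd t)\ge q_0/2$, and~\eqref{eq:lecam} yields
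\[
\Rcal\ge\frac\epsilon{12}\ge c\min\big\{1,V^2\ee^{-9d^2/W}\big\}\ge c\min\big\{1,V^2\ee^{-C\ell^2/\omega}\big\}.
\]
This completes the proofs of Theorems~\ref{thm:hall} and~\ref{thm:weibull}.\qed

\section*{Acronyms}
\begin{tabular}{ll}
CDF & cumulative distribution function\\
DDEVD & data driven extreme value distribution\\
MEV & metastatistical extreme value\\
POT & peaks over threshold
\end{tabular}

\end{document}
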